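# How rough is the fit that validation selects?

Claude

*Autonomous unpublished manuscript*

## Definitions

Let $\mathcal G$ be a vector space of functions with a seminorm $I$, and let $g^*\in\mathcal G$. The training set $T$ and the validation set $V$ consist of

$$y_i=g^*(x_i)+\epsilon_i,\qquad y_i'=g^*(x_i')+\xi_i,\qquad i=1,\dots,n.$$

Write $(f,g)_T=\frac1n\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_T$, and likewise for $V$. The fits, assumed to exist, are

$$\hat g_\lambda\in\arg\min_{g\in\mathcal G}\ \tfrac12\|y-g\|_T^2+\lambda I(g),\qquad \lambda>0.$$

The penalty $\lambda^2I^v$ with $v>1$ traces the same path up to an endpoint, so we take $v=1$. Put

$$I_\lambda=I(\hat g_\lambda),\qquad h_\lambda=\hat g_\lambda-g^*,\qquad r_\lambda=y-\hat g_\lambda .$$

With $\mathrm{Val}(\lambda)=\|y'-\hat g_\lambda\|_V^2$, the values accepted at tolerance $\tau\ge0$ are

$$\Lambda_\tau=\Big\{\lambda>0:\ \mathrm{Val}(\lambda)\le\inf_{\mu>0}\mathrm{Val}(\mu)+\tau\Big\}.$$

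This set contains every exact minimizer $\hat\lambda$. The range of $\lambda$ is unrestricted.

**The question.** The source notes bound the error of $\hat g_{\hat\lambda}$ by assuming $I^v(\hat g_\lambda)\le M\|\hat g_\lambda\|_n^2+M_0$ for every candidate $\lambda$. Their Sobolev example is unfinished because $M_0$ may grow with $n$. Yet the assumption is used only at $\hat\lambda$. Does validation, which sees only prediction error, keep $I(\hat g_{\hat\lambda})$ bounded by itself?

For Gaussian errors the answer is as follows.

- On a common design, it does for every seminorm whose unit ball has entropy of exact order $\delta^{-\alpha}$ with $\alpha<2$ (Result 1). This fails at $\alpha=2$ (Example 2).
- On independent random designs in a cube, with density bounded above and below, it does for $W^{m,p}$ penalties with $1<p<\infty$ and $m>d/\min(p,2)$. For a fixed truth, the validated fit even converges in $W^{m,p}$ (Result 2).
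- With only an upper entropy bound, as in the source, it need not. On a common design we find the exact worst-case order of the smallest accepted penalty, for tolerances between order $(\log n)/n$ and the squared estimation rate. At the lower end it is polynomial in $n$ (Result 3).

**Earlier work.** Van de Geer (*Empirical Processes in M-Estimation*, 2000, Chapter 10) bounds $I_\lambda$ for a $\lambda$ chosen using $\alpha$ and $I(g^*)$. Feng and Simon (arXiv:1903.12297) treat validated parameters, for prediction error only.

Prediction-based tuning is known to work in stronger norms for linear methods with regular spectra; see Wahba and Wang (1990), Lukas (1993), Chernousova and Golubev (2014), and Li and Werner (arXiv:1703.07809). Blanchard, Mathé and Mücke (arXiv:1905.10764) point out that the prediction guarantees of hold-out give no guarantee in the kernel norm. For the cross-validated Lasso, Chetverikov, Liao and Chernozhukov (arXiv:1605.02214) obtain $\ell_1$ bounds from sparsity and eigenvalue conditions. Our fits are nonlinear in general, and our upper bounds use neither a spectrum nor sparsity.

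## Assumptions

The errors $\epsilon_i,\xi_i$ are independent $N(0,1)$ and independent of the design. Other variances follow by rescaling. We suppose $I(g^*)\le B$ for a fixed $B>0$, and $\|g^*\|_T=O_p(1)$. Unless stated otherwise, $g^*$ and $I$ may depend on $n$.

Let $H(\delta)$ be the log covering number of $\mathcal K=\{f:I(f)\le1,\ \|f\|_T\le1\}$ in $\|\cdot\|_T$. For $0<\alpha<2$ consider two conditions.

**(E+)** $H(\delta)\le A_+\delta^{-\alpha}$ for all $\delta>0$.

**(E−)** $H(\delta)\ge A_-\delta^{-\alpha}$ for $\delta_n\le\delta\le\delta_0$, where $A_-,\delta_0>0$ are fixed and $\delta_n=o(n^{-1/(2+\alpha)})$.

Condition (E+) is the source's entropy assumption, adapted to allow a null space. Set

$$\rho_n=\Big(\frac{B^\alpha}{n}\Big)^{\frac1{2+\alpha}},\qquad \lambda_n=\frac{\rho_n^2}{B},\qquad \kappa=\frac{\alpha}{2-\alpha},\qquad \nu(\lambda)=\frac{(\lambda\sqrt n)^{-\kappa}}{\sqrt n}=\rho_n\Big(\frac{\lambda_n}{\lambda}\Big)^{\kappa}.$$

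Let $N(\lambda)$ be the least nonnegative number such that

$$(\epsilon,f)_T\le N(\lambda)\|f\|_T+\lambda I(f)\qquad\text{for all }f\in\mathcal G.$$

This is the *noise barrier* of Bellec (arXiv:1804.01230). It is nonincreasing and at most $\|\epsilon\|_T$. Define $N_V(\lambda)$ in the same way, with $\|f\|_V$ on the right.

"W.h.p." means with probability tending to one. The constants $c,C$ in the Results depend only on $\alpha,A_\pm$, or on $m,p,d$ and the density bounds.

## Result 1: Any seminorm, sharp entropy, validation over $X_T=X_V$

*Suppose the two designs are equal and fixed, (E+) and (E−) hold, and $\tau\le\rho_n^2$. Then w.h.p. every $\lambda\in\Lambda_\tau$ satisfies*

$$I(\hat g_\lambda)\le CB,\qquad \|\hat g_\lambda-g^*\|_T\le C\rho_n .$$

*The second bound needs only (E+).*

**Proof.** Lemmas 1(d) and 3 below give $\|h_{\lambda_n}\|_T\le C\rho_n$. By Lemma 2, every $\lambda\in\Lambda_\tau$ then has $\|h_\lambda\|_T\le C_1\rho_n$.

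By Lemma 3 we can fix $L>0$ so small that $N(L\lambda_n)>C_1\rho_n$ w.h.p.

**Case 1:** $\lambda\le L\lambda_n$. Lemma 1(a) gives $\|h_\lambda\|_T\ge N(L\lambda_n)>C_1\rho_n$, so $\lambda\notin\Lambda_\tau$.

**Case 2:** $\lambda>L\lambda_n$. Lemmas 1(d), 1(e) and 3 give

$$I_\lambda\le I_{L\lambda_n}\le \frac{N(L\lambda_n/2)^2}{L\lambda_n}+3B\le CB. \tag{1}$$

∎

**Note.** Under the same hypotheses, the source's assumption cannot hold for all $\lambda>0$ with fixed constants. Since $\|\hat g_\lambda\|_T\le2\|y\|_T$, it would bound $I_\lambda$ uniformly. Lemma 1(c) with $\lambda'=\lambda_n$ would then give $\|h_\lambda\|_T=O_p(\rho_n)$ uniformly over $\lambda\le\lambda_n$, contradicting Lemmas 1(a) and 3.

## Result 2: Sobolev penalties, validation over independent $X_T,X_V$

Let $1<p<\infty$ and let $m>d/\min(p,2)$ be an integer. Take $\mathcal G=W^{m,p}([0,1]^d)$ and

$$I(g)=\Big(\int|\nabla^mg|^p\Big)^{1/p},\qquad s=\frac md,\qquad\alpha=\frac1s,$$

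where $|\cdot|$ is the Euclidean norm. Let all $x_i,x_i'$ be independent, with a common density bounded away from $0$ and $\infty$. The case $p=2$, $d=1$ is the source's unfinished example.

*(a) If $\tau\le\rho_n^2$, then w.h.p. every $\lambda\in\Lambda_\tau$ satisfies*

$$I(\hat g_\lambda)\le CB,\qquad \|\hat g_\lambda-g^*\|_{L^2}\le C\rho_n .$$

*Consequently, for $0\le j<m$ and $1/q_j=(1-j/m)/2+j/(mp)$,*

$$\|\nabla^j(\hat g_\lambda-g^*)\|_{L^{q_j}}\le CB^{j/m}\rho_n^{1-j/m}=O\big(n^{-(m-j)/(2m+d)}\big).$$

*(b) If $g^*$ is fixed and $\tau=o(\rho_n^2)$, then $\sup_{\lambda\in\Lambda_\tau}\|\hat g_\lambda-g^*\|_{W^{m,p}}\to0$ in probability.*

The rates in (a) are the minimax rates of Stone (1982). The new difficulty is that a fit might follow the training noise with spikes too narrow for the validation points to see.

**Proof of (a).** Fix

$$0<\eta<\min\Big\{\frac1{32},\ \frac1{4d},\ \frac{s-1/p}{3},\ \frac12-\frac1{2+\alpha}\Big\},$$

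and define $\lambda_-$ by $\nu(\lambda_-)=n^{-\eta}$. For large $n$, Lemma 4(a) covers all $\lambda$ from $\lambda_-$ up to any fixed multiple of $\lambda_n$.

Lemmas 1(d) and 4 give $I_{\lambda_n}\le CB$ and $\|h_{\lambda_n}\|_V\le C\rho_n$. By Lemmas 2 and 6,

$$\|h_\lambda\|_V\le C_1\rho_n\qquad\text{for all }\lambda\in\Lambda_\tau. \tag{2}$$

Let $L>0$ be a small constant, chosen in Case 2.

**Case 1:** $\lambda\le\lambda_-$. We show that (2) fails for all these $\lambda$ simultaneously.

*The error is large at many training points.* Lemma 1(a),(b) give $\|\epsilon\|_T^2-\|r_\mu\|_T^2\ge N(\mu)^2-2\mu B$ for every $\mu$. Take $\mu=\lambda_-$. Since $\|r_\lambda\|_T$ is nondecreasing,

$$\frac1n\sum_i\big(2\epsilon_ih_\lambda(x_i)-h_\lambda(x_i)^2\big)=\|\epsilon\|_T^2-\|r_\lambda\|_T^2\ge cn^{-2\eta}.$$

Each summand is at most $\min\{\epsilon_i^2,\,2|\epsilon_ih_\lambda(x_i)|\}$, and $\max_i\epsilon_i^2\le3\log n$ w.h.p. Hence at least $2n^{1-3\eta}$ indices have $|h_\lambda(x_i)|\ge n^{-3\eta}$.

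Put $R=n^{-(1+4\eta)/d}$. Call $x_i$ isolated if it is farther than $2R$ from the boundary and from all other training points. The expected number of non-isolated points is at most $Cn(nR^d+R)\le Cn^{1-4\eta}$, so w.h.p. there are fewer than $n^{1-3\eta}$. Thus at least $n^{1-3\eta}$ isolated points have $|h_\lambda(x_i)|\ge n^{-3\eta}$. The balls $U_i$ of radius $R$ around them are disjoint.

*The error spreads out.* By (S1) below, $g^*$ is within $CBR^{m-d/p}=o(n^{-3\eta})$ of a polynomial $P$ of degree less than $m$ on $U_i$. The fit minimizes $I$ among functions with its training values. So Lemma 5 applies to $\hat g_\lambda-P$, and for every fixed $q\in(0,1]$,

$$\frac1{|U_i|}\int_{U_i}|h_\lambda|^q\ge c_q\,n^{-3\eta q}.$$

Lemma 6 gives $\|h_\lambda\|_\infty\le n^\beta$. If $F$ is the fraction of $U_i$ on which $|h_\lambda|\ge n^{-4\eta}$, then

$$c_q\,n^{-3\eta q}\le n^{-4\eta q}+Fn^{\beta q}.$$

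With $q=\eta/(\beta+1)$, this gives $F\ge n^{-\eta}$ for large $n$. Summing over the balls, the set $\{|h_\lambda|\ge n^{-4\eta}\}$ has design probability at least $cn^{-8\eta}$.

*The validation points see it.* Condition on $T$ and take the sup-norm $1/n$-net of Lemma 6. For each net element $f$, let $S_f=\{|f-g^*|\ge n^{-4\eta}/2\}$. By Chernoff's bound, every $S_f$ of probability at least $cn^{-8\eta}$ contains at least $\frac c2n^{1-8\eta}$ validation points, except with total probability $n^\beta\exp(-c'n^{1-8\eta})$.

Applying this to the element nearest $\hat g_\lambda$ gives $\|h_\lambda\|_V^2\ge cn^{-16\eta}$. Since $\rho_n^2=o(n^{-1/2})$ and $\eta<1/32$, (2) fails.

**Case 2:** $\lambda_-<\lambda\le L\lambda_n$. Lemma 1(a),(b) and the definition of $N_V$ give

$$N(\lambda)^2\le\|h_\lambda\|_T^2\le N_V(\lambda)\|h_\lambda\|_V+2\lambda B .$$

Here $\lambda B\le L\rho_n^2$ and $\nu(\lambda)\ge L^{-\kappa}\rho_n$. For small $L$, Lemma 4(a) therefore gives $\|h_\lambda\|_V\ge c\nu(\lambda)>C_1\rho_n$. Again (2) fails.

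**Case 3:** $\lambda>L\lambda_n$. Inequality (1) holds, now by Lemma 4(a), so $I_\lambda\le CB$. For $\lambda\in\Lambda_\tau$, Lemma 4(b) turns (2) into the $L^2$ bound. The derivative bounds follow from the Gagliardo–Nirenberg inequality

$$\|\nabla^jf\|_{L^{q_j}}\le C\big(I(f)^{j/m}\|f\|_{L^2}^{1-j/m}+\|f\|_{L^2}\big).$$

**Proof of (b).** For every $\gamma>0$ there is $\delta>0$ such that

$$\|g-g^*\|_{L^2}\le\delta\ \text{ and }\ I(g)\le I(g^*)+\delta\quad\Longrightarrow\quad I(g-g^*)\le\gamma. \tag{3}$$

Indeed, along any sequence with $\delta\to0$, the derivatives $\nabla^mg$ converge weakly to $\nabla^mg^*$ in $L^p$, and their norms converge. Uniform convexity of $L^p$ then gives strong convergence.

Lemma 1(c) with $\lambda'=\lambda_n$ gives, for $M\ge1$,

$$I_\lambda\le I(g^*)+CB/M\qquad\text{for all }\lambda\ge M\lambda_n. \tag{4}$$

By (a), (3) and (4), it suffices to show that $\Lambda_\tau\subset(M\lambda_n,\infty)$ w.h.p. for every fixed $M$.

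Fix $K\ge1$ and put $\mu=M'\lambda_n$, where $M'$ is a large constant depending on $K$. Lemmas 1(d) and 4 give $\|h_\mu\|_{L^2}=O_p(\rho_n)$. Thus (3) and (4) give $I(h_\mu)\le K^{-2}$ w.h.p. Also, (3) gives $(I(g^*)-I_\mu)_+=o_p(1)$. Now Lemma 1(c) with $\lambda'=K\lambda_n$ yields

$$\|h_\mu\|_T^2\le\Big(CK^{-2\kappa}+\frac2{BK}+o_p(1)\Big)\rho_n^2 .$$

As $K$ is arbitrary, Lemma 4(b) shows that $\inf_\mu\|h_\mu\|_V=o_p(\rho_n)$. Lemma 2, part (a) and Lemma 4(b) then give $\sup_{\Lambda_\tau}\|h_\lambda\|_T=o_p(\rho_n)$. But $\|h_\lambda\|_T\ge N(M\lambda_n)\ge cM^{-\kappa}\rho_n$ for all $\lambda\le M\lambda_n$. ∎

## Result 3: Any seminorm, upper entropy bound only, validation over $X_T=X_V$

Let $\ell_n=C_0(\log n)/n$ be as in Lemma 2. For $16\ell_n\le\tau\le\rho_n^2$ put

$$\Gamma_n=\min\Big\{\tau^{-1/2},\ \big(\rho_n^2/\tau\big)^{\frac{2+\alpha}{4-2\alpha}}\Big\}.$$

*Suppose the two designs are equal and fixed.*

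*(a) Under (E+), w.h.p. $\ \inf_{\lambda\in\Lambda_\tau}I(\hat g_\lambda)\le CB\,\Gamma_n$.*

*(b) Let $B=1$ and $\tau=o(\rho_n^2)$. For every $A_+>0$ there are norms $I$ satisfying (E+) for large $n$, and truths with $I(g^*)=1$, both depending on $n$, such that w.h.p. $\ \inf_{\lambda\in\Lambda_\tau}I(\hat g_\lambda)\ge c\,\Gamma_n$.*

At $\tau=16\ell_n$, the order of $\Gamma_n$ up to logarithms is $n^{\alpha/(4-2\alpha)}$ for $\alpha\le1$ and $n^{1/2}$ for $\alpha\ge1$. Part (a) concerns the smoothest accepted fit, in the spirit of the one-standard-error rule of Breiman et al. (1984). It makes no claim about exact minimizers. Part (b) applies to them as well.

**Proof of (a).** Let $\lambda<\mu$ and $\Delta=\hat g_\lambda-\hat g_\mu$. Since the designs agree,

$$\mathrm{Val}(\lambda)-\mathrm{Val}(\mu)=\|\Delta\|_T^2+2(h_\mu,\Delta)_T-2(\xi,\Delta)_T .$$

Lemmas 1(f) and 2 therefore give

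$$\mathrm{Val}(\lambda)-\mathrm{Val}(\mu)\ge\tfrac12\|\Delta\|_T^2+2(\mu-\lambda)I_\mu-2(\mu+\lambda)B-4\ell_n. \tag{5}$$

First, $\Lambda_\tau$ contains a value at least $\tau/(16B)$. To see this, take $\lambda\in\Lambda_{\tau/2}$. If $\lambda<\mu=\tau/(16B)$, then (5) gives $\mathrm{Val}(\mu)\le\mathrm{Val}(\lambda)+\tau/2$.

Now take $\lambda\in\Lambda_\tau$ with $\lambda\ge\tau/(16B)$, and put $\mu=2\lambda$. Since $\tau+4\ell_n\le20\lambda B$, (5) gives

$$\|\Delta\|_T^2\le52\lambda B,\qquad I_{2\lambda}\le13B .$$

Lemma 1(f) gives $(h_\lambda,\Delta)_T\ge(h_\mu,\Delta)_T\ge-3\lambda B$. Hence, by Lemma 1(e),

$$\lambda(I_\lambda-I_{2\lambda})\le(\epsilon-h_\lambda,\Delta)_T\le N(\lambda/2)\|\Delta\|_T+\tfrac\lambda2(I_\lambda+I_{2\lambda})+3\lambda B .$$

Rearranging and using $\lambda\ge\tau/(16B)$,

$$I_\lambda\le45B+58B\,\tau^{-1/2}N\big(\tau/(32B)\big).$$

W.h.p. the last factor is at most $\|\epsilon\|_T\le2$, and by Lemma 3 it is at most $C\rho_n(\rho_n^2/\tau)^\kappa$. Since $\kappa+\frac12=\frac{2+\alpha}{4-2\alpha}$, part (a) follows.

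**Proof of (b).** We build a norm that stops shrinking the signal only after the fit has spent a large penalty on noise. Put

$$k=\min\{n-1,\lfloor c_1(n\tau^2)^{-\kappa}\rfloor\},\qquad\theta=11\sqrt\tau,\qquad w=\frac{2\sqrt{k/n}}{\theta^2},\qquad t=w\sqrt\tau .$$

Then $k\to\infty$ and $t\asymp\sqrt{k/(n\tau)}\asymp\Gamma_n\to\infty$.

On $n$ distinct points, take a unit vector $e$ and a $k$-dimensional space $E\perp e$. On $\mathcal G=\mathbb Re\oplus E$ define

$$I(a\theta e+f)=w\|f\|_T+\max\{|a|,\ w\|f\|_T/t\},\qquad g^*=\theta e .$$

The unit ball lies in the product of an interval of radius $\theta$ and a $k$-dimensional ball of radius $1/w$. So $H(\delta)\le C(\theta^\alpha+kw^{-\alpha})\delta^{-\alpha}$. Since $\theta\to0$ and $kw^{-\alpha}\le Cc_1^{1-\alpha/2}$, (E+) holds for small $c_1$.

Write the projection of $y$ on $\mathcal G$ as $a_0\theta e+z$. Then

$$a_0=1+o_p(1),\qquad \|z\|_T/w=(\tfrac12+o_p(1))\theta^2,\qquad t/w^2=\tau/t=o(\theta^2).$$

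The $E$-component $f$ of a fit is a nonnegative multiple of $z$. With $b=w\|f\|_T$, the fit minimizes the convex function

$$\tfrac12\theta^2(a_0-a)^2+\tfrac12(\|z\|_T-b/w)^2+\lambda\big(b+\max\{|a|,b/t\}\big).$$

At $\lambda=(\|z\|_T/w-2t/w^2)/(1+1/t)>0$, the gradient vanishes at $(a,b)=(a_0,2t)$. This fit has squared error $4\tau+O_p(1/n)$. By Lemma 2, w.h.p. every $\lambda\in\Lambda_\tau$ has $\|h_\lambda\|_T^2\le16\tau$, and so has $a\ge7/11$.

Suppose such a fit had $I_\lambda\le t/2$. Then $b/t<a$, and optimality in $a$ and in $b$ gives

$$\theta^2(a_0-a)=\lambda\ge\|z\|_T/w-b/w^2=(\tfrac12+o_p(1))\theta^2 .$$

This forces $a\le\frac12+o_p(1)$, a contradiction. Hence $I_\lambda>t/2$ on $\Lambda_\tau$. ∎

## Lemmas

Lemmas 4–6 use the following standard facts, valid for $m>d/p$. Fact (S2) is due to Birman and Solomjak (1967).

**(S1)** On a cube or ball $Q$ of diameter $R$, every $f\in W^{m,p}$ is within $CR^{m-d/p}\|\nabla^mf\|_{L^p(Q)}$, in sup norm, of a polynomial of degree less than $m$.

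**(S2)** Bounded subsets of $W^{m,p}([0,1]^d)$ have sup-norm entropy $O(\delta^{-d/m})$.

**(S3)** On a ball of radius in $[\frac12,1]$, for $j<m$ and $0<\zeta\le1$,
$$\|\nabla^jf\|_p\le C(\zeta^{m-j}\|\nabla^mf\|_p+\zeta^{-j}\|f\|_p).$$

**(S4)** (Clarkson) With $p'=p/(p-1)$ and $\bar p=\max(p,p')$,
$$I\big(\tfrac{f+g}2\big)^{\bar p}+I\big(\tfrac{f-g}2\big)^{\bar p}\le\max\{I(f),I(g)\}^{\bar p}.$$

### Lemma 1

*For any data and any $\lambda,\lambda'>0$:*

*(a) $N(\lambda)\le\|h_\lambda\|_T$.*

*(b) $\|h_\lambda\|_T^2+\lambda(I_\lambda-I(g^*))\le(\epsilon,h_\lambda)_T$.*

*(c) $\|h_\lambda\|_T^2+2\lambda(I_\lambda-I(g^*))\le N(\lambda')^2+2\lambda'I(h_\lambda)$.*

*(d) $\|h_\lambda\|_T^2+\lambda I_\lambda\le N(\lambda/2)^2+3\lambda B$.*

*For $\lambda<\mu$ and $\Delta=\hat g_\lambda-\hat g_\mu$:*

*(e) $I_\mu\le I_\lambda$, and*
$$\|\Delta\|_T^2\le(\mu-\lambda)(I_\lambda-I_\mu),\qquad \lambda(I_\lambda-I_\mu)\le(r_\lambda,\Delta)_T,\qquad\|\Delta\|_T^2\le\|r_\mu\|_T^2-\|r_\lambda\|_T^2 .$$

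*(f) $(h_\mu,\Delta)_T\ge(\mu-\lambda)I_\mu-(\mu+\lambda)B$.*

Part (a) is Bellec's, and (b)–(e) are standard.

**Proof.** Optimality says that

$$|(r_\lambda,f)_T|\le\lambda I(f)\ \text{ for all }f,\qquad(r_\lambda,\hat g_\lambda)_T=\lambda I_\lambda. \tag{6}$$

Since $\epsilon=h_\lambda+r_\lambda$, this gives (a) and (b). For (c), insert into (b) the bound

$$2(\epsilon,h_\lambda)_T\le N(\lambda')^2+\|h_\lambda\|_T^2+2\lambda'I(h_\lambda).$$

Taking $\lambda'=\lambda/2$ gives (d).

On the training points, $\Delta=r_\mu-r_\lambda$. By (6), $(r_\lambda,\Delta)_T\ge\lambda(I_\lambda-I_\mu)$ and $(r_\mu,\Delta)_T\le\mu(I_\lambda-I_\mu)$. Subtracting gives the first displayed inequality of (e), and hence $I_\mu\le I_\lambda$. Expanding $\|r_\lambda+\Delta\|_T^2$ gives the last. For (f), apply (6) to the four terms of $(r_\mu-r_\lambda,\hat g_\mu-g^*)_T$. ∎

### Lemma 2

*Suppose that w.h.p. the fits have a $1/n$-net in $\|\cdot\|_V$ with at most $n^\beta$ elements, for a fixed $\beta$. This holds with $\beta=4$ when $X_T=X_V$. Let $\ell_n=C_0(\log n)/n$, with $C_0$ large in terms of $\beta$. Then w.h.p.*

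$$2|(\xi,f-f')_V|\le\tfrac12\|f-f'\|_V^2+4\ell_n\qquad\text{for all }f,f'\in\{\hat g_\lambda\}_{\lambda>0}\cup\{g^*\},$$

*and every $\lambda\in\Lambda_\tau$ satisfies*

$$\|h_\lambda\|_V^2\le3\inf_\mu\|h_\mu\|_V^2+2\tau+16\ell_n .$$

**Proof.** Condition on $T$ and $X_V$, and add $g^*$ to the net. A Gaussian union bound gives $|(\xi,f-f')_V|\le\sqrt{\ell_n}\|f-f'\|_V$ for all pairs in the net. Since $\|\xi\|_V\le2$ w.h.p., passing to arbitrary fits adds $O(1/n)\le\ell_n$. This gives the first claim.

It follows that $\mathrm{Val}(\lambda)-\|\xi\|_V^2$ lies between $\frac12\|h_\lambda\|_V^2-4\ell_n$ and $\frac32\|h_\lambda\|_V^2+4\ell_n$. This gives the second.

When $X_T=X_V$, we have $\|r_\lambda\|_T^2\le\|y\|_T^2\le n$ w.h.p. Group the fits by $\|r_\lambda\|_T^2$, in intervals of length $n^{-2}$. By Lemma 1(e), each group has diameter at most $1/n$. ∎

### Lemma 3

*Under (E+), for any deterministic sequence $\lambda=o(n^{-1/2})$, w.h.p. $N(\lambda)\le C\nu(\lambda)$. If (E−) also holds, then for each fixed $L>0$, w.h.p. $N(L\lambda_n)\ge c\nu(L\lambda_n)$, with $c$ independent of $L$.*

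**Proof.** Let $W(u)=\sup\{(\epsilon,f)_T:\|f\|_T\le1,\ I(f)\le u\}$. Homogeneity gives $(\epsilon,f)_T\le W(u)\max\{\|f\|_T,I(f)/u\}$. Thus

$$N(\lambda)\ge W(u)-\lambda u,\qquad\text{and}\qquad N(\lambda)\le W(u)\ \text{ if }W(u)\le\lambda u .$$

Gaussian concentration gives $W(u)=EW(u)+O_p(n^{-1/2})$.

For $u\ge1$ the index set lies in $u\mathcal K$, so Dudley's entropy bound gives $EW(u)\le Cu^{\alpha/2}/\sqrt n$. Take $u=C'(\lambda\sqrt n)^{-2/(2-\alpha)}$ with $C'$ large. This proves the upper bound.

For the lower bound we pass from global to local entropy as in Yang and Barron (1999). Choose $M$ with $A_+M^{-\alpha}\le A_-/2$. Let $u\asymp1/\rho_n$ and $\delta=1/(Mu)$. By (E−), $\mathcal K$ has a $\delta$-separated subset of log size at least $A_-\delta^{-\alpha}$. By (E+), some ball of radius $M\delta$ contains a part of it of log size at least $A_-\delta^{-\alpha}/2$.

Subtract one of these points from all of them and divide by $2M\delta$. The result is a $1/(2M)$-separated subset of the index set of $W(u)$. Sudakov's inequality gives $EW(u)\ge cu^{\alpha/2}/\sqrt n$. Now take $u=c'(L\lambda_n\sqrt n)^{-2/(2-\alpha)}$ with $c'$ small, so that $W(u)\ge2L\lambda_nu$ w.h.p. ∎

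### Lemma 4

*In the setting of Result 2, fix $\eta>0$. The following hold w.h.p.*

*(a) For all $\lambda$ with $n^{\eta-1/2}\le\nu(\lambda)\le n^{-\eta}$,*
$$c\nu(\lambda)\le N(\lambda)\le C\nu(\lambda),\qquad N_V(\lambda)\le C\nu(\lambda).$$

*(b) If $\|\cdot\|$ and $\|\cdot\|'$ are any two of $\|\cdot\|_T,\|\cdot\|_V,\|\cdot\|_{L^2}$, then for all $f$,*
$$\|f\|\le C\big(\|f\|'+n^{-1/2}I(f)\big).$$

**Proof.** We may decrease $\eta$. For each power $D$ of $2^d$ in $[n^\eta,n^{1-\eta}]$, divide the domain into $D$ equal cubes $Q$. Let $\phi_Q$ be the rescaling to $Q$ of a fixed nonzero smooth bump $0\le\phi\le1$ with compact support in $(0,1)^d$.

Apply Bernstein's inequality to $\phi_Q^2$ and to products of two rescaled monomials on $Q$, with a union bound over $D$ and $Q$. W.h.p., for each of the three norms, each $Q$, and each polynomial $P$ of degree less than $m$,

$$D\|1_Q\|^2\asymp D\|\phi_Q\|^2\asymp1,\qquad\sup_Q|P|^2\le CD\|P1_Q\|^2 .$$

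Condition on such a design. Put $e_Q(f)=D^{1/p-s}\|\nabla^mf\|_{L^p(Q)}$. By (S1), for each of the three norms,

$$\sup_Q|f|\le C\big(\sqrt D\,\|f1_Q\|'+e_Q(f)\big). \tag{7}$$

Squaring and summing gives $\|f\|\le C(\|f\|'+D^{-s'}I(f))$, where $s'=s-(1/p-1/2)_+>1/2$. Taking $D\asymp n^{1-\eta}$ with $\eta$ small proves (b).

For (a), let

$$Z_Q=\sup\{(\epsilon,f1_Q)_T:\ \sup_Q|f|+e_Q(f)\le1\}.$$

Rescaled to the unit cube, the index set is bounded in $W^{m,p}$. Since $d/m<2$, (S2), Dudley's bound and Gaussian concentration give $EZ_Q^q\le C_q(nD)^{-q/2}$ for all $q\ge1$.

The $Z_Q$ are independent. By Chebyshev's inequality, except with probability $O(1/D)$, we have $\sum_QZ_Q^q\le CD(nD)^{-q/2}$ for $q=2$ and $q=p'$. Then (7) and Hölder's inequality give, for all $f$,

$$(\epsilon,f)_T\le\sum_QZ_Q\big(\sup_Q|f|+e_Q(f)\big)\le C\sqrt{D/n}\,\big(\|f\|'+D^{-s}I(f)\big). \tag{8}$$

Next, $f_D=\sum_Q\operatorname{sign}\big((\epsilon,\phi_Q)_T\big)\phi_Q$ has $\|f_D\|_T\le1$ and $I(f_D)\le CD^s$. Except with probability $O(1/D)$, we have $(\epsilon,f_D)_T\ge c\sqrt{D/n}$, and so

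$$N(\lambda)\ge c\sqrt{D/n}-C\lambda D^s\qquad\text{for all }\lambda. \tag{9}$$

The exceptional probabilities sum to $o(1)$ over $D$. Finally, $\sqrt{D/n}=\lambda D^s$ exactly when $D=n\nu(\lambda)^2$. Take $D$ near a large constant multiple of this value in (8), and near a small constant multiple in (9). ∎

### Lemma 5

*Let $m>d/p$, let $U$ be a ball with center $x_0$, and let $u\in W^{m,p}(U)$. Suppose $\int_U|\nabla^mu|^p$ cannot be decreased by a perturbation that has compact support in $U$ and vanishes at $x_0$. Then for every $q\in(0,1]$,*

$$|u(x_0)|^q\le\frac{C_q}{|U|}\int_U|u|^q .$$

**Proof.** We use Widman's hole-filling method and the iteration of Giaquinta and Giusti. By scaling, take $U$ to be the unit ball about $0$. Let $U_t$ be the concentric ball of radius $t$, and put

$$E(t)=\int_{U_t}|\nabla^mu|^p,\qquad S(t)=\sup_{U_t}|u| .$$

For $\frac12\le t<t'\le1$, take a smooth cutoff $\chi$ equal to $1$ on $U_t$, supported in $U_{t'}$, with $|\nabla^j\chi|\le C(t'-t)^{-j}$. Comparing $u$ with $u-\chi\cdot(u-u(0))$ gives

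$$E(t')\le C_1\big(E(t')-E(t)\big)+C\sum_{j<m}(t'-t)^{-(m-j)p}\int_{U_{t'}}|\nabla^j(u-u(0))|^p ,$$

with $C_1\ge1$. Apply (S3) with $\zeta$ a small multiple of $t'-t$. The last term is then at most $\frac12E(t')+C(t'-t)^{-mp}S(t')^p$. Hence

$$E(t)\le\Big(1-\frac1{2C_1}\Big)E(t')+C(t'-t)^{-mp}S(t')^p. \tag{10}$$

For $\zeta\le\frac14$, every point of $U_{t'}$ lies in a ball of radius $\zeta$ contained in $U_{t'}$. On that ball use (S1), together with the equivalence of the sup norm and the $L^q$ mean for polynomials of degree less than $m$. This gives

$$S(t')\le C_q\big(\zeta^{m-d/p}E(t')^{1/p}+\zeta^{-d/q}\|u\|_{L^q(U)}\big),\qquad \tfrac12\le t'\le1. \tag{11}$$

Choose $\zeta^{mp-d}$ to be a small multiple of $(t'-t)^{mp}$ and insert (11) into (10). For some $\vartheta<1$ and $\gamma<\infty$,

$$E(t)\le\vartheta E(t')+C_q(t'-t)^{-\gamma}\|u\|_{L^q(U)}^p .$$

Iterate along $t_j=1-\omega^j/2$, where $\omega<1$ satisfies $\vartheta\omega^{-\gamma}<1$. Since $E(1)<\infty$, we obtain $E(\frac12)\le C_q\|u\|_{L^q(U)}^p$. Now apply (11) with $t'=\frac12$ and $\zeta=\frac14$. ∎

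**Note.** Lower bounds built from isolated training points appear in Rakhlin and Zhai (2019), Buchholz (2022), and Karhadkar, Sietsema, Needell and Montúfar (arXiv:2602.00825). The last paper treats general $p$ and approximately minimal interpolants. It bounds their global norm and requires $m<1.5\,d/p$. Lemma 5 needs exact minimality, but it is local and puts no upper limit on $m$.

### Lemma 6

*In the setting of Result 2 there is a constant $\beta$ such that, w.h.p., $\sup_\lambda\|h_\lambda\|_\infty\le n^\beta$ and the fits have a sup-norm $1/n$-net with at most $n^\beta$ elements.*

**Proof.** W.h.p. the training points are $n^{-3}$-separated and $\|y\|_T^2\le n$. A sum of disjoint bumps then interpolates $y$ with penalty at most $n^C$. Hence $I_\lambda\le n^C$ and $\|r_\lambda\|_T^2\le n$ for all $\lambda$. By (S1) and Lemma 4(b),

$$\|f\|_\infty\le C(\|f\|_T+I(f)). \tag{12}$$

This proves the first claim.

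For $\lambda<\mu$, the midpoint of $\hat g_\lambda$ and $\hat g_\mu$ has residual norm at most $\|r_\mu\|_T$. By optimality of $\hat g_\mu$, its penalty is at least $I_\mu$. So (S4) gives

$$I(\hat g_\lambda-\hat g_\mu)^{\bar p}\le2^{\bar p}\big(I_\lambda^{\bar p}-I_\mu^{\bar p}\big).$$

Group the fits by the pair $(I_\lambda^{\bar p},\|r_\lambda\|_T^2)$, in squares of side $n^{-2\bar p}$. There are polynomially many groups. By Lemma 1(e) and (12), each has sup-norm diameter $O(n^{-2})$. ∎

## Example 1: Total variation

Take $x_i=x_i'=i/n$ and $I(g)=\mathrm{TV}(g^{(m-1)})$ on $[0,1]$, with $m\ge1$. This penalty is not uniformly convex. Condition (E+) holds with $\alpha=1/m$; this is the entropy bound used by Mammen and van de Geer (1997).

For (E−), take $k\le n/4$ disjoint smooth bumps of width $1/k$ and height $ck^{-m}$. All their signed sums lie in $\mathcal K$. By the Varshamov–Gilbert bound, $e^{ck}$ of these sums are $ck^{-m}$-separated.

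Result 1 applies. Validation over all $\lambda>0$ therefore selects a fit with $\mathrm{TV}(\hat g^{(m-1)})\le CB$ w.h.p.

## Example 2: The condition $\alpha<2$ is needed

Let $2\le\alpha<4$, $B=1$ and $X_T=X_V$. In an orthonormal basis $e_1,\dots,e_n$ for $(\cdot,\cdot)_T$, put $I^2(g)=\sum_kk^{2/\alpha}g_k^2$. For $\alpha=2,3$, these weights have the order of the Dirichlet energy eigenvalues on a grid of dimension $\alpha$. The classical entropy bounds for ellipsoids give (E+) and (E−), with $\delta_n=n^{-1/\alpha}$.

The fits have coordinates $y_k/(1+tk^{2/\alpha})$ for $0<t\le\infty$, where $y_k=g_k^*+z_k/\sqrt n$ and the $z_k$ are independent standard normal. Choose $k_0$ with $t_0=k_0^{-2/\alpha}\asymp\rho_n^2\log\log n$, and let $g^*=\sqrt{t_0}\,e_{k_0}$. Then $I(g^*)=1$.

At $t=\rho_n^2$, the mean squared error is at most $t/4+Ct^{-\alpha/2}/n=O(\rho_n^2)$. W.h.p. every $t\ge t_0$ has squared error at least $t_0/5$, from coordinate $k_0$ alone. By Lemma 2, every fit accepted at a tolerance $\tau\le\rho_n^2$ has $t<t_0$, and so

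$$I^2(\hat g)\ge\frac1{4nt_0^2}\sum_{k>k_0}k^{-2/\alpha}z_k^2 .$$

By Chebyshev's inequality, w.h.p. all accepted fits satisfy

$$I(\hat g)\ge\frac{c}{\log\log n}\times\begin{cases}\sqrt{\log n},&\alpha=2,\\[2pt] n^{\frac{\alpha-2}{\alpha(\alpha+2)}},&2<\alpha<4.\end{cases}$$

## Appendix

The roughness in Result 3 can be removed without knowing $\alpha$ or $B$, and without losing the rate $\rho_n$.

*Let the two designs be equal and fixed, and let $\tau\le(\log n)/n$. For $\lambda\in\Lambda_\tau$ put $\mu=2\lambda+(\log n)/n$. For any seminorm, w.h.p. $I(\hat g_\mu)\le3B+C$, with $C$ universal. Under (E+), w.h.p. also $\|\hat g_\mu-g^*\|_T\le C\rho_n$.*

**Proof.** By (5), $2(\mu-\lambda)I_\mu\le2(\mu+\lambda)B+\tau+4\ell_n$. This gives the first claim. For the second, recall from Result 1 that $\|h_\lambda\|_T\le C\rho_n$, and let $\Delta=\hat g_\lambda-\hat g_\mu$.

**Case 1:** $\lambda\le\lambda_n$. Lemma 1(f) gives $\|h_\mu\|_T^2\le\|h_\lambda\|_T^2+2(\mu+\lambda)B\le C\rho_n^2$.

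**Case 2:** $\lambda>\lambda_n$. For large $n$ we have $\mu\le3\lambda$ and $I(\Delta)\le2I_{\lambda_n}\le CB$. By Lemma 1(e),

$$\|\Delta\|_T^2\le2(r_\lambda,\Delta)_T\le2\big(N(\lambda_n)+\|h_\lambda\|_T\big)\|\Delta\|_T+2\lambda_nI(\Delta).$$

Hence $\|\Delta\|_T\le C\rho_n$, and the triangle inequality finishes the proof. ∎
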